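# Hadamard well-posedness and two Sobolev thresholds for systems of quasi-variational inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what happens to the solutions of a finite system of generalized quasi-variational inclusion problems, posed on a compact convex body in $\mathbb R^d$, when the graphs of its data converge. Contrary to a theorem of Li, Agarwal, Cho and Huang, a solvable system need not be Hadamard well-posed. It is so exactly when it has the same solutions as its diagonal relaxation. If the error in the constraints is also dominated by functions tending weakly to zero in $W^{1,p}$, $1<p<\infty$, then well-posedness is restored for $p>d$ and the criterion is unchanged for $p\le d$. For quasi-variational inequalities with continuous single-valued operators we find all possible limits of the solution sets. For $d-1<p\le d$, any feasible point can become a spurious limit, but sets of solutions of nonzero index persist. For $p\le d-1$, the family of limits no longer depends on the operator. For Lipschitz constraints, the same classification holds under graph convergence together with strong Sobolev convergence of the support functions.

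**MSC:** 49J40; 49K40; 47H11; 46E35

**Keywords:** system of generalized quasi-variational inclusion problems; Hadamard well-posedness; Painlevé-Kuratowski convergence; fixed point index; Sobolev capacity

## 1 Introduction

Well-posedness expresses the requirement that small errors have small effects on solutions. In the notions of Tykhonov [1] and of Levitin and Polyak [2], the problem is fixed and is solved inexactly. In Hadamard's notion the errors are in the data, so the answer depends on how they are measured. Lucchetti and Patrone [3] compared the two approaches for convex functions, and Li and Zhang [4] studied the second for vector optimization.

For problems with moving constraints, many sufficient conditions for stability are known. Lignola and Morgan [7] treated quasi-variational inequalities, Menaldi and Rautenberg [8] discussed Mosco convergence of moving sets, and Royset and Wets [9] used lopsided convergence. Recently, Cotrina, Fierro and López [10] compared graphical and continuous convergence of feasible mappings and derived stability results for generalized Nash equilibria. The usual way to pass to the limit is to assume that the constraint sets converge along *every* convergent sequence of points.

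Li, Agarwal, Cho and Huang [6] proposed a weaker requirement for the systems of inclusion problems introduced by Lin [5]: only the *graphs* of the data should converge. Their Theorem 4.3 asserts that every solvable system on a compact set is then Hadamard well-posed. This assertion is false (Example 3.1), but their mode of convergence raises a natural question. Graph convergence permits large errors on small sets. *Which sets can then be limits of solution sets, and how small must the errors be to exclude the wrong ones?*

We measure the error of the constraints in $W^{1,p}$, $1<p<\infty$, and find two thresholds. For quasi-variational inequalities with continuous single-valued operators, let $S$ be the solution set and $F$ the set of feasible points. The possible limits are exactly the following closed sets.

| exponent | the limit lies in | and meets every clopen set of nonzero index in |
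|---|---|---|
| $p>d$ | $S$ | $S$ |
| $d-1<p\le d$ | $F$ | $S$ |
| $p\le d-1$ | $F$ | $F$ |

For $d\ge2$, the last line also describes graph convergence alone. The first threshold holds for general inclusion systems as well.

The index condition in the first line goes back to O'Neill's theorem [11] on uniform perturbations of maps. Franek and Krčál [12] describe the zero sets of uniform perturbations in general, and Govindan, Laraki and Pahl [13] prove a version of O'Neill's theorem for games. We also borrow two ideas from the theory of Sobolev mappings. One is to control a degree on generic hypersurfaces when $p>d-1$ [14, 15]. The other is to transport a degree through a thin tube, as in the dipole construction of [16]. We know of no earlier classification for constraint perturbations that are not uniformly small. The main difficulty is that the projection onto a convex set is not Lipschitz with respect to the set, so the residual of the problem need not be a Sobolev map even for Lipschitz data. We overcome this by first making the residual vanish on an open set.

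Section 2 contains the definitions and three lemmas. Section 3 characterizes Hadamard well-posedness, and Section 4 classifies the limits.

## 2 Preliminaries

Let $I$ be a finite set. For $i\in I$, let $X_i,Y_i,Z_i$ be Euclidean spaces and let $K_i\subset X_i$ be compact and convex with nonempty interior. Put $X=\prod X_i$, $Y=\prod Y_i$, $K=\prod K_i$ and $d=\dim X\ge1$. We write $\mathbb B$ for a closed unit ball, $\mathcal H$ for the Hausdorff metric, $\Pi_C$ for the projection onto a convex set $C$, and $\|\cdot\|_{1,p}$ for the norm of $W^{1,p}(\operatorname{int}K)$. Throughout, $1<p<\infty$.

As in [6, Section 4], the data are mappings
$$A_i:K\to2^{K_i},\qquad T_i:K\to2^{Y_i},\qquad G_i:K\times Y\times K_i\to2^{Z_i}$$
with bounded ranges and nonempty compact convex values. The $A_i$ are continuous, and the $T_i$ and $G_i$ are upper semicontinuous. Put $A=\prod A_i$ and $T=\prod T_i$. The problem is:

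**(SQVIP)** Find $x\in K$ with $x\in A(x)$ such that, for some $y\in T(x)$,
$$0\in G_i(x,y,z_i)\quad\text{for all } i\in I,\ z_i\in A_i(x).$$

Its solution set $S$ is compact. We also use the *feasible set* and the *diagonal relaxation*
$$F=\{x\in K:x\in A(x)\},\qquad D=\{x\in F:\exists y\in T(x)\ \forall i\in I,\ 0\in G_i(x,y,x_i)\}.$$
Thus $S\subset D\subset F$. With $\sigma_i(x)=\operatorname{dist}(x_i,A_i(x))$, the set $F$ is the common zero set of the $\sigma_i$.

Two special cases should be kept in mind.

(I) If every $A_i$ is single-valued, then $S=D$.

(II) Let $T_i:K\to X_i$ be single-valued and continuous, and let
$$G_i(x,y,z_i)=\{\max\{-1,\min\{0,\langle y_i,z_i-x_i\rangle\}\}\}.$$
Then $D=F$, and we obtain the system of quasi-variational inequalities

**(SQVI)** Find $x\in A(x)$ with $\langle T_i(x),z_i-x_i\rangle\ge0$ for all $i\in I$, $z_i\in A_i(x)$.

**Definition 2.1** [6, 17] Data $(A^n,T^n,G^n)$ *converge graphically* to $(A,T,G)$ if the graphs of $A_i^n,T_i^n,G_i^n$ converge to those of $A_i,T_i,G_i$ in the sense of Painlevé-Kuratowski. Their solution sets are denoted by $S_n$.

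**Definition 2.2** A graphically convergent sequence is *$p$-convergent* if there are continuous functions $w_n$ on $K$, tending weakly to $0$ in $W^{1,p}(\operatorname{int}K)$, such that
$$\mathcal H(A^n_i(x),A_i(x))\le w_n(x)\qquad(x\in K,\ i\in I).$$

No differentiability of $A$ is required here, and constant $w_n$ give uniform convergence of the constraints.

**Definition 2.3** (SQVIP) is *Hadamard well-posed* [6] if $S\neq\emptyset$ and, along every graphically convergent sequence of data, every sequence $x^n\in S_n$ has a cluster point in $S$. It is *$p$-Hadamard well-posed* if this holds along every $p$-convergent sequence.

For constraint maps $A,B$ that are Lipschitz with respect to $\mathcal H$, we also use a Sobolev distance. Let $h_{A_i}(x,u)=\max_{a\in A_i(x)}\langle u,a\rangle$, let $\mathbb S_i$ be the unit sphere of $X_i$ with its invariant probability measure, and put
$$\|B-A\|_p=\sum_i\Big(\int_{\mathbb S_i}\|h_{B_i}(\cdot,u)-h_{A_i}(\cdot,u)\|_{1,p}^p\,du\Big)^{1/p}.$$

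**Remark 2.1** Graphical convergence together with $\|A^n-A\|_p\to0$ implies $p$-convergence. Indeed, the functions
$$\omega_n(x)=\sum_i\|h_{A^n_i}(x,\cdot)-h_{A_i}(x,\cdot)\|_{L^p(\mathbb S_i)}$$
satisfy $\|\omega_n\|_{1,p}\to0$. The support functions are equi-Lipschitz in $u$, so for each $\epsilon>0$ there is $c_\epsilon$ with $\mathcal H(A^n_i(x),A_i(x))\le\epsilon+c_\epsilon\omega_n(x)$. Now let $\epsilon=\epsilon_n\to0$ slowly.

The following facts are standard. We include proofs for the forms that we need; see [20] for the Sobolev inequalities.

**Lemma 2.1** *Let $w_n$ be as in Definition 2.2.*

(a) *If $p>d$, then $w_n\to0$ uniformly.*

(b) *If $d\ge2$ and $p>d-1$, there is a subsequence which, for each coordinate $\xi_j$ of $X$ and almost every $s$, tends to $0$ uniformly on $K\cap\{\xi_j=s\}$.*

(c) *Let $\Gamma\subset K$ be finite and $m=d$, or let $\Gamma\subset K$ be a finite union of points and segments and $m=d-1\ge1$. There are Lipschitz functions $\theta_k:K\to[0,1]$, equal to $1$ near $\Gamma$ and to $0$ where $\operatorname{dist}(x,\Gamma)\ge e^{-k}$. For each $\epsilon>0$, their zero sets are $\epsilon$-dense in $K$ for large $k$. If $p\le m$, then $\|\theta_k\|_{1,p}\to0$.*

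*Proof* Part (a) is the compact Morrey embedding.

For (b), extend the $w_n$ to continuous functions on $X$, supported in a fixed ball, by a bounded extension operator. Put $\alpha=(d-1)/p<1$. The Gagliardo-Nirenberg inequality on hyperplanes, followed by Hölder's inequality, gives
$$\int_{\mathbb R}\sup_{\xi_j=s}|w_n|^p\,ds\le c\,\|w_n\|_{L^p}^{p(1-\alpha)}\|\nabla w_n\|_{L^p}^{p\alpha}.$$
The right side tends to $0$ by Rellich's theorem. Take a subsequence along which the integrands converge almost everywhere for every $j$.

For (c), take $\theta_k=0$ if $\Gamma$ is empty. Otherwise let $r=\operatorname{dist}(\cdot,\Gamma)$ and
$$\theta_k=\min\{1,(k^{-1}\log(1/r)-1)_+\}.$$
The zero sets become dense because $\Gamma$ is nowhere dense. The set $\{r\le s\}$ has measure at most $cs^m$ for $s\le1$. Hence, for $p\le m$,
$$\int|\nabla\theta_k|^p\le c\,k^{-p}\sum_{j=k}^{2k-1}e^{j(p-m)}\le c\,k^{1-p}\to0.$$
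The measures of the supports also tend to $0$. □

**Lemma 2.2** *Let $\epsilon_n\to0$, and let $\theta_n:K\to[0,1]$ be Lipschitz functions with $\epsilon_n$-dense zero sets. Suppose that, for all $x$ and $i$,*
$$A^n_i(x)\subset A_i(x)+\epsilon_n\mathbb B,\qquad \mathcal H(A^n_i(x),A_i(x))\le\epsilon_n+\theta_n(x)\operatorname{diam}K.$$
*Then the graph of $A_i^n$ converges to that of $A_i$. If $\|\theta_n\|_{1,p}\to0$, the condition in Definition 2.2 also holds.*

*Proof* The inclusion shows that the outer limit of the graphs lies in the graph of $A_i$. Given $x$, choose zeros $x^n$ of $\theta_n$ with $x^n\to x$. Then $A^n_i(x^n)\to A_i(x)$, which gives the inner limit. Finally, take $w_n=\epsilon_n+\theta_n\operatorname{diam}K$. □

**Lemma 2.3** *Let $\Phi:K\to X$ be continuous, and let $W\subset\operatorname{int}K$ be an open set containing its zeros. Let $P\subset W$ be a nonempty finite set meeting every component $V$ of $W$ with $\deg(\Phi,V,0)\ne0$. For each $\tau>0$ there is a Lipschitz map $\Psi:K\to X$ with zero set $P$ and with $|\Psi-\Phi|<\tau$ on $K\setminus W$.*

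*Proof* Choose a smooth $\Phi_1$, having $0$ as a regular value, with
$$|\Phi_1-\Phi|<\min\{\tau,\min_{K\setminus W}|\Phi|\}.$$
It has finitely many zeros, all in $W$, and the same degree as $\Phi$ on each component of $W$.

Let $V$ be a component containing zeros of $\Phi_1$. Since $V$ is open and connected, there is a smooth embedding $j:\mathbb B\to V$ whose image contains these zeros in its interior.

If $V\cap P\neq\emptyset$, arrange that $j(0)\in P$ and replace $\Phi_1(j(v))$ by $|v|\,\Phi_1(j(v/|v|))$. Otherwise $\Phi_1\circ j$ has degree zero on $\partial\mathbb B$. By Hopf's theorem [19, Chapter 5], which is elementary for $d=1$, this boundary map has a zero-free Lipschitz extension to $\mathbb B$. Use that extension on $j(\mathbb B)$.

The resulting map is Lipschitz and vanishes only at points of $P$. Multiply it by $\min\{1,\operatorname{dist}(x,P)/\operatorname{dist}(P,K\setminus W)\}$. □

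## 3 The Hadamard well-posedness for (SQVIP)

We first bound the limits of solutions, and then show that the bound is attained.

**Proposition 3.1** *Along a graphically convergent sequence, $\limsup S_n\subset D$. Along a $p$-convergent sequence with $p>d$, $\limsup S_n\subset S$.*

*Proof* Take an open ball containing the compact graph of $T_i$. The graph of $T^n_i$ is connected and meets this ball for large $n$. It meets the boundary sphere for only finitely many $n$, since otherwise the limit graph would meet the sphere. Thus the $T_i^n$ are uniformly bounded for large $n$.

Let $x^n\in S_n$ converge to $x$ along a subsequence, with associated points $y^n\in T^n(x^n)$. We may assume that $y^n\to y$. Graph convergence gives $x\in A(x)$ and $y\in T(x)$. Since $x_i^n\in A_i^n(x^n)$, we have $0\in G^n_i(x^n,y^n,x_i^n)$. Therefore $0\in G_i(x,y,x_i)$, and $x\in D$.

In the second case, Lemma 2.1(a) gives $A_i^n(x^n)\to A_i(x)$. Each $z_i\in A_i(x)$ is then a limit of points $z_i^n\in A^n_i(x^n)$. Passing to the limit in $0\in G_i^n(x^n,y^n,z_i^n)$ gives $x\in S$. □

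**Proposition 3.2** *There is a graphically convergent sequence $(A^n,T,G)$ with $S_n\to D$. For any given $p\le d$, it can be chosen $p$-convergent.*

*Proof* Let $\Gamma_n$ be a finite $1/n$-dense subset of $D$. By Lemma 2.1(c), choose $\theta_n$ equal to $1$ on $\Gamma_n$, supported in $\{\max_i\sigma_i<1/n\}$, and with a $1/n$-dense zero set. If $p\le d$, require also that $\|\theta_n\|_{1,p}<1/n$. Put
$$A^n_i(x)=(1-\theta_n(x))A_i(x)+\theta_n(x)x_i .$$
Lemma 2.2 gives the convergence. For $x\in\Gamma_n$ we have $A^n(x)=\{x\}$, so $x\in S_n$ by the definition of $D$. Hence $D\subset\liminf S_n$, and Proposition 3.1 gives $\limsup S_n\subset D$. □

**Theorem 3.1**

(a) (SQVIP) *is Hadamard well-posed if and only if $S=D\ne\emptyset$.*

(b) *For $1<p\le d$, it is $p$-Hadamard well-posed if and only if $S=D\neq\emptyset$.*

(c) *For $p>d$, it is $p$-Hadamard well-posed if and only if $S\ne\emptyset$.*

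*Proof* Sufficiency follows from Proposition 3.1 and the compactness of $K$. If $x\in D\setminus S$, Proposition 3.2 gives solutions $x^n\in S_n$ converging to $x$. This proves necessity in (a) and (b). □

**Remark 3.1** In particular, (SQVI) is Hadamard well-posed only when every feasible point is a solution. The proof of [6, Theorem 4.2] approximates $z_i\in A_i(x)$ by points of $A_i^n(x^n)$. Graph convergence provides this for some sequence $x^n\to x$, but not necessarily for the given sequence of solutions.

**Example 3.1** Consider (SQVI) with $K=[0,1]$, $A(x)=[0,1]$ and $T(x)=1$, so that $S=\{0\}$. The graphs of
$$A^n(x)=[(1-n|x-1|)_+,\,1]$$
converge to $[0,1]^2$, but $1\in S_n$ for all $n$. This is a counterexample to Theorems 4.2 and 4.3 of [6].

## 4 The limits of solution sets for (SQVI)

In this section the original and perturbed problems are of type (II), with data $(A,T)$ and $(A^n,T^n)$. By the boundedness established in Proposition 3.1, graph convergence of $T^n$ to $T$ is uniform convergence. Define
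$$R(x)=\Pi_{A(x)}(x-T(x)),\qquad \Phi(x)=x-R(x).$$
The map $R:K\to K$ is continuous, and its fixed point set is $S$. We call $\Phi$ the *residual*.

We use the fixed point index on $K$, with its additivity, homotopy and existence properties [18]. For a clopen subset $C$ of $S$, put $\iota(C)=\operatorname{ind}(R,U)$, where $U$ is open in $K$ and $U\cap S=\overline U\cap S=C$. Then $\iota(S)=1$, and $\iota(C)=\deg(\Phi,U,0)$ if $\overline U\subset\operatorname{int}K$.

For a clopen subset $C$ of $F$, put $\iota(C)=\iota(C\cap S)$. This number does not depend on $T$, because the homotopy $\Pi_{A(x)}(x-sT(x))$, $0\le s\le1$, has fixed points only in $F$.

**Definition 4.1** An *essential part* of $S$, or of $F$, is a clopen subset $C$ of that set with $\iota(C)\ne0$. We define three families of closed sets:

- $\mathcal L_1$ consists of those $L\subset S$ that meet every essential part of $S$.
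- $\mathcal L_2$ consists of those $L\subset F$ that meet every essential part of $S$.
- $\mathcal L_3$ consists of those $L\subset F$ that meet every essential part of $F$.

All these sets $L$ are nonempty, and $\mathcal L_3$ is independent of $T$.

**Proposition 4.1** *Assume one of the following:*

(a) *the data converge graphically and $C$ is an essential part of $F$;*

(b) *the data are $p$-convergent, $p>d-1$, and $C$ is an essential part of $S$.*

*Then every neighborhood of $C$ meets $S_n$ for all large $n$.*

*Proof* Suppose that a neighborhood $N$ of $C$ misses $S_n$ along a subsequence. Let $R^n$ be the map associated with $(A^n,T^n)$. We shall find an open set $U$ in $K$, with $U\subset N$ and $\operatorname{ind}(R,U)=\iota(C)$, such that along a further subsequence
$$x\notin[R(x),R^n(x)]\qquad\text{for all }x\in\partial U.\tag{1}$$
Here $\partial U$ is the boundary relative to $K$. Then $\operatorname{ind}(R^n,U)\ne0$, so $S_n$ meets $U$, a contradiction.

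In case (a), choose $U$ with $U\cap F=\overline U\cap F=C$. There is $\gamma>0$ with $\operatorname{dist}(x,A(x))>\gamma$ on $\partial U$. Graph convergence, continuity of $A$ and compactness give $A^n(x)\subset A(x)+\gamma\mathbb B$ for all $x\in K$ and large $n$. This convex set contains $R(x)$ and $R^n(x)$, and (1) follows.

In case (b), we choose $U$ with $U\cap S=\overline U\cap S=C$ and with $w_n\to0$ uniformly on $\partial U$. If $p>d$, Lemma 2.1(a) suffices. Otherwise $d\ge2$, and we pass to the subsequence in Lemma 2.1(b). Cover $C$ by finitely many small open boxes whose faces lie in hyperplanes of uniform convergence. Let $U$ be the intersection of their union with $K$.

A projection depends continuously on both the point and the compact convex set. Hence $R^n\to R$ uniformly on $\partial U$. Since $R$ has no fixed point there, (1) follows. □

The next proposition shows that there are no other obstructions.

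**Proposition 4.2** *Suppose that $A_i(x)\subset\operatorname{int}K_i$ for all $x$ and $i$. Assume one of the following:*

(i) $L\in\mathcal L_1$;

(ii) $L\in\mathcal L_2$ *and* $p\le d$;

(iii) $L\in\mathcal L_3$ *and* $p\le d-1$.

*For every small $\epsilon>0$ there are data $(B,T')$ and a Lipschitz function $\theta:K\to[0,1]$ with these properties.*

(a) *The solution set of $(B,T')$ is a finite $\epsilon$-dense subset of $L$.*

(b) *The zero set of $\theta$ is $\epsilon$-dense in $K$. For all $x$ and $i$, we have $|T'_i(x)-T_i(x)|\le2\epsilon$ and*
$$B_i(x)\subset A_i(x)+2\epsilon\mathbb B,\qquad\mathcal H(B_i(x),A_i(x))\le2\epsilon+\theta(x)\operatorname{diam}K.$$

(c) *$\|\theta\|_{1,p}\le\epsilon$. If $A$ is Lipschitz, then $B$ is Lipschitz and $\|B-A\|_p\le\epsilon$.*

*If $L\in\mathcal L_3$ and $d\ge2$, then* (a) *and* (b) *can be achieved without any assumption on $p$.*

*Proof* Take $\epsilon$ so small that $A_i(x)+2\epsilon\mathbb B\subset\operatorname{int}K_i$ for all $x$ and $i$. The set
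$$O=\{x\in K:\max_i\sigma_i(x)<\epsilon\}$$
is an open neighborhood of $F$ with closure in $\operatorname{int}K$.

*Step 1. We turn all points near $S$ into solutions.* Put $t_i=(1-\epsilon/|T_i|)_+T_i$, with $t_i=0$ where $T_i=0$. By approximating $T_i/\max\{|T_i|,\epsilon\}$, choose a Lipschitz map $e_i:K\to X_i$ such that
$$|e_i|\le1,\qquad\langle e_i,T_i\rangle\ge\epsilon/2\ \text{ wherever }|T_i|\ge\epsilon.\tag{2}$$
For $0<\rho<\epsilon/3$, define
$$E_i(x)=A_i(x)+\rho e_i(x),\qquad\mu_i(x)=\min\{1,(3-\sigma_i(x)/\rho)_+\},$$
$$Q_i(x)=(1-\mu_i(x))E_i(x)+\mu_i(x)\operatorname{conv}(E_i(x)\cup\{x_i\}).$$
The map $Q_i$ is continuous with compact convex values. It satisfies $E_i(x)\subset Q_i(x)\subset A_i(x)+3\rho\mathbb B$, so $\mathcal H(Q_i(x),A_i(x))\le3\rho$.

Let $W_1$ be the set of $x\in K$ such that, for each $i$, we have $\sigma_i(x)<2\rho$ and
$$|T_i(x)|<\epsilon\quad\text{or}\quad\min_{a\in E_i(x)}\langle T_i(x),a-x_i\rangle>0.\tag{3}$$
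This set is open, and $S\subset W_1\subset O$ by (2). On $W_1$ we have $\mu_i=1$. Since $t_i$ is a nonnegative multiple of $T_i$ that vanishes when $|T_i|<\epsilon$, every point of $W_1$ solves the problem $(Q,t)$.

Suppose that $A$ is Lipschitz. For $u\in\mathbb S_i$ put $g=\langle u,x_i\rangle-h_{A_i}(x,u)$. Then $g\le\sigma_i$ and
$$h_{Q_i}-h_{A_i}=\rho\langle u,e_i\rangle+\mu_i\,(g-\rho\langle u,e_i\rangle)_+ .$$
In particular, $Q_i$ is Lipschitz. The gradient of $\mu_i$ is at most $\operatorname{Lip}(\sigma_i)/\rho$, and it vanishes almost everywhere outside $\{2\rho\le\sigma_i\le3\rho\}$. On that set, the positive part above is at most $4\rho$. Also, the last product can be nonzero only where $-\rho<g\le3\rho$. Consequently, almost everywhere,
$$|\nabla_x(h_{Q_i}-h_{A_i})|\le2\rho\operatorname{Lip}(e_i)+4\operatorname{Lip}(\sigma_i)\mathbf 1_{\{0<\sigma_i\le3\rho\}}+|\nabla_xg|\,\mathbf 1_{\{|g|\le3\rho\}}.$$
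Since $\nabla_xg=0$ almost everywhere on $\{g=0\}$, dominated convergence gives $\|Q-A\|_p\to0$ as $\rho\to0$. We now fix $\rho$, requiring $\|Q-A\|_p\le\epsilon/3$ in the Lipschitz case.

*Step 2. We enlarge the open set of solutions.* Let $P_0$ be a finite $\epsilon$-dense subset of $L$. Only finitely many components of $W_1$ meet $S$, and each of them meets it in a clopen subset.

In cases (i) and (ii), for each such component $V$ with $\iota(V\cap S)\neq0$, add a point of $L\cap V\cap S$ to $P_0$. Call the resulting set $P$. Put $\Gamma=\emptyset$ in case (i) and $\Gamma=P$ in case (ii).

In case (iii), consider the finitely many components $O'$ of $O$ that meet $S$. Each $O'\cap F$ is clopen in $F$. Choose a base point in $O'$. If $\iota(O'\cap F)\ne0$, choose it in $L$ and add it to $P_0$. Call the resulting set $P$. Join the base point, by polygonal paths in $O'$, to every component of $W_1$ that meets $O'\cap S$. Let $\Gamma$ be the union of $P$ and all these paths.

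Lemma 2.1(c) gives a function $\theta$ that equals $1$ near $\Gamma$, is supported in $O$, has an $\epsilon$-dense zero set, and has arbitrarily small norm $\|\theta\|_{1,p}$. This norm estimate is the only use of the restrictions on $p$. Put
$$W=W_1\cup\operatorname{int}\{\theta=1\},\qquad B^0_i(x)=(1-\theta(x))Q_i(x)+\theta(x)x_i.$$
Then $S\cup P\subset W\subset O$, and every point of $W$ solves $(B^0,t)$. Moreover,
$$B_i^0(x)\subset A_i(x)+\epsilon\mathbb B,\qquad\mathcal H(B_i^0(x),A_i(x))\le\epsilon+\theta(x)\operatorname{diam}K.\tag{4}$$
We have $h_{B_i^0}-h_{Q_i}=\theta\,(\langle u,x_i\rangle-h_{Q_i})$, and $Q$ was fixed before $\theta$. We may therefore require $\|\theta\|_{1,p}\le\epsilon$ and, in the Lipschitz case, $\|B^0-Q\|_p\le\epsilon/3$.

Every component $V'$ of $W$ with $\deg(\Phi,V',0)\ne0$ meets $P$. In cases (i) and (ii), additivity shows that $V'$ contains a component of $W_1$ of nonzero degree, which meets $P$. In case (iii), let $O'$ be the component of $O$ containing $V'$. The paths ensure that $V'$ contains both $O'\cap S$ and the base point of $O'$. Hence $\iota(O'\cap F)\neq0$, and that base point belongs to $P$.

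*Step 3. We exclude solutions outside $W$.* We claim that there is $\tau>0$ such that no $x\in K\setminus W$, $\delta>0$ and $\psi\in X$ with $|\psi-\Phi(x)|<\tau$ satisfy
$$x_i+\delta\psi_i\in B_i^0(x),\qquad\langle t_i(x)+\delta\psi_i,\ z_i-x_i-\delta\psi_i\rangle\ge0\tag{5}$$
for all $i$ and all $z_i\in B_i^0(x)$.

Otherwise there are triples $(x^k,\delta_k,\psi^k)$ satisfying (5), with $x^k\to x\in K\setminus W$ and $\psi^k\to\Phi(x)$. Since $x\notin S$, we can fix $i$ with $\varphi:=\Phi_i(x)\ne0$.

Each point of $B_i^0(x^k)$ lies on a segment from $x_i^k$ to a point of $E_i(x^k)$. For large $k$ we have $\psi_i^k\ne0$, so (5) gives
$$x_i^k+c_k\psi_i^k\in E_i(x^k)\quad\text{for some }c_k>0.$$
The $c_k$ are bounded, and we may assume that $c_k\to c\ge0$. Thus $A_i(x)$ contains $x_i+c\varphi-\rho e_i(x)$. It also contains $R_i(x)=x_i-\varphi$. With $\beta=1/(1+c)$, convexity yields
$$a:=x_i-\beta\rho e_i(x)\in A_i(x).$$

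In particular, $\sigma_i(x)\le\rho$. For large $k$ it follows that $\mu_i(x^k)=1$, and so $x_i^k\in B_i^0(x^k)$. Taking $z_i=x_i^k$ in (5), we get
$$\langle t_i(x^k),\psi^k_i\rangle\le-\delta_k|\psi_i^k|^2<0.$$
By the definition of $t_i$, the limit satisfies
$$|T_i(x)|\ge\epsilon,\qquad\langle T_i(x),\varphi\rangle\le0.\tag{6}$$

On the other hand, $x_i-\varphi$ is the projection of $x_i-T_i(x)$ onto $A_i(x)$. The projection inequality, tested at $a$, reads
$$\langle\varphi-T_i(x),\ \varphi-\beta\rho e_i(x)\rangle\le0.$$
Using (2), we obtain
$$\langle T_i(x),\varphi\rangle\ge|\varphi|^2-\beta\rho|\varphi|+\frac{\beta\rho\epsilon}2\ge\beta\rho\Big(\frac\epsilon2-\frac{\beta\rho}4\Big)>0.$$
This contradicts (6) and proves the claim.

*Step 4. We prescribe the solutions in $W$.* Apply Lemma 2.3 to $\Phi$, $W$, $P$ and $\tau$, and put
$$B_i(x)=B_i^0(x)-\delta\Psi_i(x),\qquad T_i'(x)=t_i(x)+\delta\Psi_i(x),\qquad\delta>0.$$
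A point $x$ solves $(B,T')$ exactly when (5) holds with $\psi=\Psi(x)$. By Step 3 there is no solution outside $W$. For $x\in W$, the new residual is
$$x-\Pi_{B(x)}(x-T'(x))=x-\Pi_{B^0(x)}(x-t(x))+\delta\Psi(x)=\delta\Psi(x).$$
So the solution set is $P$ for every $\delta>0$.

The map $\Psi$ is Lipschitz and does not depend on $\delta$. For small $\delta$, the estimates (4) and those on $\|Q-A\|_p$ and $\|B^0-Q\|_p$ give (b) and (c). In particular, $B_i(x)\subset K_i$.

For the last assertion, use the construction of case (iii) and omit the norm estimates. □

**Theorem 4.1** *Consider* (SQVI), *and let $1<p<\infty$. The family of Painlevé-Kuratowski limits of the solution sets $S_n$ along $p$-convergent sequences of problems of type* (II) *is exactly*
$$\mathcal L_1\ \text{ if }p>d,\qquad\mathcal L_2\ \text{ if }d-1<p\le d,\qquad\mathcal L_3\ \text{ if }p\le d-1.$$
*If $d\ge2$, the family of limits along all graphically convergent sequences of such problems is $\mathcal L_3$.*

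*Every limit can be obtained with finite sets $S_n$, and every one-point limit with uniquely solvable problems.*

*If $A$ is Lipschitz, the three-part classification is unchanged when $p$-convergence is replaced by graphical convergence with Lipschitz $A^n$ and $\|A^n-A\|_p\to0$.*

*Proof* Propositions 3.1 and 4.1 show that every limit belongs to the stated family. By Remark 2.1, this also covers the last mode of convergence.

Conversely, let $L$ belong to the appropriate family. We first move the constraint sets into the interior of $K$. Fix $c\in\operatorname{int}K$. For $0<\lambda\le1$, put $H_\lambda x=c+\lambda(x-c)$ and
$$A^\lambda(x)=H_\lambda A(\Pi_KH_\lambda^{-1}x),\qquad T^\lambda(x)=T(\Pi_KH_\lambda^{-1}x).$$
These data retain the product structure, and $A^\lambda$ has values in $\operatorname{int}K$ for $\lambda<1$. If $x\in A^\lambda(x)$, then $H_\lambda^{-1}x\in K$. It follows that the feasible set and the solution set of $(A^\lambda,T^\lambda)$ are $H_\lambda F$ and $H_\lambda S$.

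For a clopen set $C\subset S$, the index of $H_\lambda C$ in this problem is locally constant in $\lambda$, by homotopy invariance. It therefore equals $\iota(C)$. Thus $H_\lambda L$ belongs to the corresponding family for $(A^\lambda,T^\lambda)$.

As $\lambda\to1$, we have $H_\lambda L\to L$, and $(A^\lambda,T^\lambda)\to(A,T)$ uniformly. If $A$ is Lipschitz, then so is $A^\lambda$, and $\|A^\lambda-A\|_p\to0$. To see this, apply the continuity of dilations in $L^p_{\rm loc}$ to the bounded gradient of $h_{A_i}(\Pi_K\,\cdot\,,u)$, and then use dominated convergence in $u$.

Now take $\lambda_n\uparrow1$, and apply Proposition 4.2 to $(A^{\lambda_n},T^{\lambda_n})$ and $H_{\lambda_n}L$ with sufficiently small $\epsilon_n\to0$. Lemma 2.2 shows that the resulting data converge to $(A,T)$ in the required sense. Their solution sets are finite $\epsilon_n$-dense subsets of $H_{\lambda_n}L$. They therefore converge to $L$, and they are singletons if $L$ is a singleton. □

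**Remark 4.1** Suppose that $A_i(x)\subset\operatorname{int}K_i$ for all $x$ and $i$, and that no $T_i$ has a zero. Then every limit in Theorem 4.1 can be obtained with $T^n=T$.

Indeed, apply Proposition 4.2 directly with $\epsilon<\min_{i,x}|T_i(x)|$, and replace both $t$ and $T'$ by $T$. By (3), for $x\in W$ the point $x_i$ is the only minimizer of $\langle T_i(x),\cdot\rangle$ on $B_i^0(x)$. Hence $x$ solves $(B,T)$ exactly when $\Psi(x)=0$. In Step 3, the choice $z_i=x_i^k$ gives $\langle T_i(x^k),\psi_i^k\rangle\le0$, so (6) still holds.

**Example 4.1** Let $I$ be a singleton, $d\geq2$, $K=2\mathbb B$, $A(x)=\mathbb B$ and $T(x)=b$, where $|b|=1$. The problem is to minimize $\langle b,\cdot\rangle$ on the unit ball, so $S=\{-b\}$ and $F=\mathbb B$. The possible limits are:

- only $\{-b\}$, if $p>d$;
- all closed subsets of $\mathbb B$ containing $-b$, if $d-1<p\le d$;
- all nonempty closed subsets of $\mathbb B$, if $p\le d-1$.

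For instance, when $d=3$ there are Lipschitz constraint maps $A^n$ converging to $A$ graphically, with $\|A^n-A\|_2\to0$, for which each problem $(A^n,T)$ has a unique solution. These solutions converge to the *maximizer* $b$.

**Example 4.2** The assumption $d\ge2$ in the statement on graphical convergence alone cannot be dropped. Let $K=[-1,1]$, $A(x)=K$ and $T(x)=x$, so that $\{1\}\in\mathcal L_3$. Consider any graphically convergent sequence, and fix $0<a<1$.

There are points $x^n\to-a$ such that $A^n(x^n)$ contains points tending to $1$. Since $x^n-T^n(x^n)\to0$, the residual is negative at $x^n$ for large $n$. In the same way, it is positive at suitable points tending to $a$. By the intermediate value theorem, $S_n$ contains a point between the two. As $a$ is arbitrary, $0\in\liminf S_n$, and $\{1\}$ is not a limit.
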